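\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newenvironment{Proof}{\textsc{Proof.}}{\hfill$\Box$\par\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\Gl}{G_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Risk Minimization and the Cost of Adverse Selection under Bounded Risk Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A principal with a convex risk measure lays off risk by offering bounded derivatives to a population of privately informed agents. We ask how much she loses by not knowing their types. Suppose the agents have monetary utility functions whose risk tolerances admit bounds with a finite average $T$. This covers exponential utilities with hidden risk aversions, endowments and beliefs. We prove that her risk reductions $G^*$ and $G$, with and without knowledge of the types, satisfy
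\[
 G^*-G\le G\log(1+T/G)+T\log(1+G/T)
\]
on every type space and for every distribution of types. Equality is attained for all $G,T>0$, and linear premiums suffice for the guarantee. The cost of adverse selection thus grows at most logarithmically in the gains from trade. We extend the logarithmic bound to expected utility agents whose risk tolerance is bounded on both sides. For exponential agents who differ only in risk aversion, with a continuous positive type density, we compute the cost up to a vanishing error for rare catastrophes and for large pools of risks.
\end{abstract}

\section{Introduction}

Catastrophe bonds and weather derivatives move risk from a single issuer to many investors. Since their payoffs cannot be replicated, they are commonly valued by indifference arguments. Barrieu and El Karoui \cite{BEK} showed how to design such a security when the issuer knows her counterpart and can charge him his indifference price. In practice she knows neither an investor's risk aversion, nor what else he holds, nor what he believes.

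Carlier, Ekeland and Touzi \cite{CET} treated this difficulty as a screening problem in the sense of Rochet and Chon\'e \cite{RC}. Horst and Moreno-Bromberg \cite{HM} let the principal minimize a risk measure, so that the value of one trade depends on all the others. They proved that an optimal catalogue exists for mean-variance agents with hidden risk aversion, and they named general utilities and heterogeneous endowments as the next steps. Their starting point is that heterogeneity prevents the principal from collecting indifference prices. This raises the question of how much of these prices she can still collect.

Recent work solves related screening problems with two types or with a one-dimensional family of types. Examples are Gershkov, Moldovanu, Strack and Zhang \cite{GMSZ} on tranching, and Ghossoub, Li and Shi \cite{GLS} and Han and Li \cite{HL} on insurance. With multi-dimensional types, explicit solutions are rare. In the sale of several correlated goods, simple mechanisms do not even guarantee a positive fraction of the optimal revenue \cite{HN}.

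In this paper we give a sharp answer for agents with monetary utilities and bounded risk tolerance. An agent's type may be his entire utility function, and the principal may use any convex risk measure. The cost of adverse selection is then bounded by an explicit function of two numbers, the principal's gain and the agents' aggregate risk tolerance $T$. This function cannot be lowered at any point. In particular, if the gain under complete information is $G^*$, the cost is at most $T+T\log(1+G^*/T)$. When $G^*$ is large relative to $T$, the principal therefore collects almost all of it. She can do so by posting a linear premium for protection and letting each agent decide how much to supply.

Extraction of almost the whole surplus is known in several other settings. Matthews \cite{Mat} obtains it from very risk averse exponential buyers of an indivisible good, whose risk aversion is known. Landsberger and Meilijson \cite{LM} relate it to liability limits in an insurance market with hidden risk aversion. These seem to be the closest precedents. Cr\'emer and McLean \cite{CM} and McAfee and Reny \cite{MR} use bets with risk neutral agents whose beliefs reveal their values. Armstrong \cite{Arm} uses a law of large numbers that makes a buyer's surplus predictable. In our model beliefs need not reveal anything, and the surplus may vary arbitrarily across agents. We are not aware of an earlier bound of the present kind.

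The proof borrows three ideas. Our definition of bounded risk tolerance is Vovk's mixability condition \cite{Vovk}, applied to sets of acceptable claims; a link between mixability and risk measures is noted in \cite{RFWM}. Paying agents a share of the principal's profit in order to steer their choices is a device of Madar\'asz and Prat \cite{MP}. Bounding a surplus by the area under an equal-revenue curve is standard in monopoly pricing; see \cite{BBM,Tam}. Our main step is to show that mixability makes the supply of protection very inelastic, in any dimension. An agent with risk tolerance at most $\tau$ who is paid only a fraction $\eps$ of the value of protection forgoes a surplus of at most $\tau\log(1/\eps)$.

Section \ref{setup} describes the model and states the main theorem, which is proved in Section \ref{proof}. Section \ref{general} treats expected utility agents. It also shows that for agents who rank claims by indifference values, under a mild condition on marginal utility, asymptotically full extraction is guaranteed exactly when the underlying utility function is bounded above. Section \ref{examples} computes the cost for exponential agents and compares it with the mean-variance case. An appendix collects elementary facts on risk measures and risk tolerance.

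\section{The Microeconomic Setup}\label{setup}

Claims are elements of $L^\infty=L^\infty(\Omega,\mathcal F,\Prob)$, with norm $\|\cdot\|$. A \textsl{principal} has an income $W$. If only derivatives on $W$ may be traded, we take $\mathcal F=\sigma(W)$. She uses a convex risk measure $\varrho$ that is finite on $W+L^\infty$. Receiving $A\in L^\infty$ lowers her risk by
\[
 \Gamma(A):=\varrho(W)-\varrho(W+A).
\]
The map $\Gamma$ is concave, non-decreasing and cash additive, and $\Gamma(0)=0$. These are the only properties of $W$ and $\varrho$ that the main theorem needs.

The types of the \textsl{agents} form an arbitrary probability space $(\Theta,\mathcal T,\mu)$. Type $\theta$ assigns the utility $U(\theta,Y)\in\re$ to the claim $Y$. We assume that $U$ is measurable in $\theta$, concave and non-decreasing in $Y$, and strictly increasing in cash, with $U(\theta,0)=0$. The utilities are \emph{monetary} if $U(\theta,Y+c)=U(\theta,Y)+c$ for all $c\in\re$.

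\begin{definition}\label{tol}
A utility function $V$ on $L^\infty$ has \emph{risk tolerance at most $\tau>0$} if
\[
 V\Big(-\tau\log\big((1-\delta)e^{-X/\tau}+\delta e^{-Y/\tau}\big)\Big)\ge\min\{V(X),V(Y)\}
\]
for all $X,Y\in L^\infty$ and $\delta\in(0,1)$.
\end{definition}

The basic example is an exponential agent with an endowment $\xi$ and a belief $P\ll\Prob$:
\[
 V(Y)=-\tau\log\E_P\big[e^{-(\xi+Y)/\tau}\big]+\tau\log\E_P\big[e^{-\xi/\tau}\big].
\]
The condition also holds for expected utilities with $-u''/u'\ge1/\tau$ and for their indifference values. It is preserved by taking the worst case over a set of models. These facts are checked in the appendix.

We include the price of a security in its payoff. A \emph{catalogue} is thus a Bochner integrable map $X:\Theta\to L^\infty$, where $X(\theta)$ is the net payment to type $\theta$. As in \cite{HM}, each agent picks one item and there is no resale. The catalogue is \emph{individually rational} (\textbf{IR}) if $U(\theta,X(\theta))\ge0$ for all $\theta$. It is \emph{incentive compatible} (\textbf{IC}) if
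\[
 U(\theta,X(\theta))\ge U(\theta,X(\theta'))\quad\text{for all }\theta,\theta'\in\Theta.
\]
Its \emph{gain} is $\Gamma(-\int X\,d\mu)$. The best gains with observable and with hidden types are
\begin{align*}
 G^*&:=\sup\Big\{\Gamma\Big(-\int X\,d\mu\Big)\;\Big|\;X\text{ is \textbf{IR}}\Big\},\\
 G&:=\sup\Big\{\Gamma\Big(-\int X\,d\mu\Big)\;\Big|\;X\text{ is \textbf{IR} and \textbf{IC}}\Big\}.
\end{align*}
We call $G^*-G$ the \emph{cost of adverse selection}.

One class of catalogues plays a special role. The principal splits $\Omega$ into $d$ events, and we identify claims that are constant on these events with vectors in $\re^d$. She announces a probability vector $R$, a rate $\eps\in(0,1)$ and a limit $M>0$. Any agent may promise her a payment $L\in[0,M]^d$ in return for the premium $\eps\E_R[L]$. The net payments on offer are
\begin{equation}\label{menu}
 \eps\E_R[L]-L,\qquad L\in[0,M]^d.
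\end{equation}
They can be issued as catastrophe bonds with face value $M$. A catalogue is \emph{linear} if it gives every type one of his favourite items from such a list. Linear catalogues are \textbf{IC}, and they are \textbf{IR} because $L=0$ is allowed. Let $\Gl$ be the supremum of their gains. Then $0\le\Gl\le G\le G^*$.

For $x,y\ge0$ we put
\[
 \Ent(x,y):=x\log\frac{x+y}{x}+y\log\frac{x+y}{y},
\]
with the value $0$ if $xy=0$. This function is continuous and non-decreasing in both variables. The following is our main result.

\begin{thm}\label{main}
\begin{enumerate}
\item[(i)] Let the utilities be monetary. Suppose that type $\theta$ has risk tolerance at most $\tau(\theta)$, where $\tau$ is measurable and $T:=\int\tau\,d\mu<\infty$. If $\Gl$ is finite, then so is $G^*$, and
\[
 G^*-\Gl\le\Ent(\Gl,T).
\]
In particular,
\[
 G^*-G\le\Ent(G,T)\le T+T\log(1+G^*/T).
\]
\item[(ii)] For all $g,T>0$ there is an economy as in (i), with two states, a coherent risk measure and $\tau\equiv T$, in which $G=\Gl=g$ and $G^*=g+\Ent(g,T)$.
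\end{enumerate}
\end{thm}

\begin{rem}
The principal keeps at least $69\%$ of $G^*$ if $G^*=10T$, and at least $94\%$ if $G^*=100T$. The share is close to one only for large gains. For small gains the theorem still gives $G^*\le G\,(2+\log(1+T/G))$.
\end{rem}

\section{Proof of the Main Theorem}\label{proof}

A low rate $\eps$ discourages the agents from supplying protection, and a high rate leaves them rents. We bound the first loss by $T\log\frac1\eps$ and the second by $\Gl\log\frac1{1-\eps}$, and then choose $\eps$. We begin by passing to finitely many states.

\begin{lemma}\label{finite}
The value $G^*$ is unchanged if the supremum is restricted to \textbf{IR} catalogues whose claims are all constant on the cells of one finite partition of $\Omega$.
\end{lemma}
\begin{Proof}
Let $X$ be \textbf{IR} and $\eta>0$. There is a catalogue $X'$ with finitely many values, each a simple random variable, such that $\int\|X-X'\|\,d\mu\le\eta$. Put $X''(\theta):=X'(\theta)+\|X(\theta)-X'(\theta)\|$. This catalogue has the required form, and it is \textbf{IR} because $X''\ge X$. Since $\int X''d\mu\le\int X\,d\mu+2\eta$, the gain falls by at most $2\eta$.
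\end{Proof}

Until the end of Section \ref{overall} we assume $\Gl<\infty$. We fix an \textbf{IR} catalogue $X^*$ as in the lemma and regard $\Gamma$ and $U(\theta,\cdot)$ as functions on the corresponding space $\re^d$. They are finite and concave, hence continuous.

\subsection{The agents' choices for a given premium}

The next lemma is the only place in the proof of part (i) where risk tolerance enters. It says that no claim which an agent likes as much as his own choice is much cheaper for the principal.

\begin{lemma}\label{key}
Let $V=U(\theta,\cdot)$ have risk tolerance at most $\tau$, and let $X=\eps\E_R[L]-L$ maximize $V$ over the list (\ref{menu}). If $Y\in\re^d$ satisfies $V(Y)\ge V(X)$ and $Y\ge-C$, then
\[
 \E_R[X-Y]\le\tau\log\Big(\frac1\eps+e^{(C-(1-\eps)M)/\tau}\Big).
\]
\end{lemma}
\begin{Proof}
Let $D:=e^{(X-Y)/\tau}$ and $B:=\{L<M\}$. For $s>0$, Definition \ref{tol} with $\delta=s/(1+s)$ shows that
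\[
 X_s:=X+\tau\log(1+s)-\tau\log(1+sD)
\]
satisfies $V(X_s)\ge V(X)$. Put $\Delta_s:=\tau\log(1+sD)\one_B\ge0$. For small $s$ we have $L+\Delta_s\in[0,M]^d$. The net payment of this item is
\[
 X+\eps\E_R[\Delta_s]-\Delta_s\ \ge\ X_s+\big(\eps\E_R[\Delta_s]-\tau\log(1+s)\big).
\]
If the constant in brackets were positive, the agent would strictly prefer this item to $X$. Hence $\eps\E_R[\Delta_s]\le\tau\log(1+s)$. Dividing by $s$ and letting $s\downarrow0$ gives
\[
 \E_R[D\one_B]\le1/\eps.
\]
Outside $B$ we have $X\le-(1-\eps)M$, so $D\le e^{(C-(1-\eps)M)/\tau}$ there. The claim follows from Jensen's inequality, $\E_R[X-Y]\le\tau\log\E_R[D]$.
\end{Proof}

\subsection{Choosing the premium}

The value of protection to the principal depends on how much of it she already has. We therefore choose $R$ to be her marginal valuation after all trades have been made.

\begin{lemma}\label{fixed}
For all $\eps\in(0,1)$ and $M>0$ there are a probability vector $R$ and a measurable map $L:\Theta\to[0,M]^d$ with the following properties. For every $\theta$, the claim $X(\theta):=\eps\E_R[L(\theta)]-L(\theta)$ maximizes $U(\theta,\cdot)$ over (\ref{menu}), and $R$ is a supergradient of $\Gamma$ at $A:=\int L\,d\mu$. Moreover,
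\begin{equation}\label{rev}
 0\le\E_R[A]\le\Gamma(A)\le\frac{\Gl}{1-\eps}.
\end{equation}
\end{lemma}
\begin{Proof}
Let $S(\theta,R)\subset[0,M]^d$ be the set of optimal promises of type $\theta$. It is non-empty, compact and convex. By the measurable maximum theorem \cite[Theorem 18.19]{AB}, it has a measurable selection in $\theta$. The set $\bar S(R)$ of integrals of such selections is therefore non-empty and convex.

We check that $\bar S$ has a closed graph. Let $R_n\to R$, and let $L_n$ be selections of $S(\cdot,R_n)$ with $\int L_n\,d\mu\to A$. By weak compactness in $L^2(\mu;\re^d)$ and Mazur's lemma, suitable convex combinations of the tails of $(L_n)$ converge almost everywhere to a map $L$, and $\int L\,d\mu=A$. For each $\theta$, every cluster point of $L_n(\theta)$ lies in $S(\theta,R)$, so the distance from $L_n(\theta)$ to this convex set tends to zero. Thus $L(\theta)\in S(\theta,R)$ almost everywhere. Changing $L$ on a null set gives $A\in\bar S(R)$.

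The superdifferential $\partial\Gamma$ has a closed graph, and its values are non-empty convex sets of probability vectors. Kakutani's theorem gives a fixed point of $(A,R)\mapsto\bar S(R)\times\partial\Gamma(A)$. This proves the first assertion.

The supergradient inequality gives $0=\Gamma(0)\le\Gamma(A)-\E_R[A]$. Since $X$ is a linear catalogue,
\[
 \Gl\ge\Gamma(A)-\eps\E_R[A]\ge(1-\eps)\Gamma(A).
\]
Together with $A\ge0$ this proves (\ref{rev}).
\end{Proof}

To compare this catalogue with $X^*$, let
\[
 \Lambda(\eps,M):=\int\tau(\theta)\log\Big(\frac1\eps+e^{(\|X^*(\theta)\|-(1-\eps)M)/\tau(\theta)}\Big)\,d\mu(\theta).
\]
The integrand lies between $0$ and $\tau(\theta)\log(2/\eps)+\|X^*(\theta)\|$. By dominated convergence,
\begin{equation}\label{Lambda}
 \lim_{M\to\infty}\Lambda(\eps,M)=T\log\frac1\eps.
\end{equation}

\begin{prop}\label{compare}
Let type $\theta$ have risk tolerance at most $\tau(\theta)$, with $\tau$ integrable, and let $X$ be the catalogue of Lemma \ref{fixed}. Suppose that $w:\Theta\to[0,\infty)$ is integrable and that $U(\theta,X^*(\theta)+w(\theta))\ge U(\theta,X(\theta))$ for all $\theta$. Then
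\[
 \Gamma\Big(-\int X^*d\mu\Big)\le\Gl+\int w\,d\mu+\Lambda(\eps,M).
\]
\end{prop}
\begin{Proof}
The vectors $-\int X\,d\mu$ and $A$ differ by a constant, so $R$ is a supergradient of $\Gamma$ at both. Hence
\[
 \Gamma\Big(-\int X^*d\mu\Big)\le\Gamma\Big(-\int X\,d\mu\Big)+\int\E_R[X(\theta)-X^*(\theta)]\,d\mu(\theta).
\]
The first term on the right is at most $\Gl$. For the second, apply Lemma \ref{key} with $Y=X^*(\theta)+w(\theta)$ and $C=\|X^*(\theta)\|$.
\end{Proof}

\subsection{Bounding the overall loss}\label{overall}

Now let the utilities be monetary. For fixed $M$ and $\eps\in[0,1)$ define
\[
 \Psi(\eps):=\sup_{L'}\Big\{\eps\,\Gamma\Big(\int L'd\mu\Big)+\int U(\theta,-L'(\theta))\,d\mu(\theta)\Big\},
\]
where $L'$ runs through the measurable maps from $\Theta$ to $[0,M]^d$. The next lemma needs no assumption on risk tolerance.

\begin{lemma}\label{rent}
The rents $v(\theta):=U(\theta,X(\theta))$ of the catalogue in Lemma \ref{fixed} satisfy
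\[
 \int v\,d\mu\le\Psi(\eps)\le\Gl\log\frac1{1-\eps}.
\]
\end{lemma}
\begin{Proof}
For any $L'$, the supergradient inequality and the optimality of $L(\theta)$ give
\begin{align*}
 \eps\Gamma\Big(\int L'd\mu\Big)+\int U(\theta,-L')\,d\mu
 &\le\eps\big(\Gamma(A)-\E_R[A]\big)+\int U\big(\theta,\eps\E_R[L']-L'\big)\,d\mu\\
 &\le\eps\big(\Gamma(A)-\E_R[A]\big)+\int v\,d\mu,
\end{align*}
with equality for $L'=L$. So $L$ attains $\Psi(\eps)$, and the first inequality follows from (\ref{rev}).

Using $L$ as a candidate for $\Psi(\eps')$, where $0\le\eps'<\eps$, we get
\[
 \Psi(\eps)-\Psi(\eps')\le(\eps-\eps')\Gamma(A)\le(\eps-\eps')\frac{\Gl}{1-\eps}.
\]
The outer inequality holds for all $0\le\eps'<\eps<1$, and $\Psi(0)=0$. Summing over partitions of $[0,\eps]$ whose mesh tends to zero gives $\Psi(\eps)\le\Gl\int_0^\eps(1-t)^{-1}dt$.
\end{Proof}

We can now prove part (i) of Theorem \ref{main}. The rents lie in $[0,M]$. Since $X^*$ is \textbf{IR} and the utilities are monetary, Proposition \ref{compare} applies with $w=v$. We use Lemma \ref{rent}, let $M\to\infty$ and take the supremum over $X^*$. By (\ref{Lambda}) and Lemma \ref{finite},
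\[
 G^*\le\Gl+\Gl\log\frac1{1-\eps}+T\log\frac1\eps\qquad\text{for all }\eps\in(0,1).
\]
Take $\eps=T/(\Gl+T)$, or let $\eps\uparrow1$ if $\Gl=0$. This gives $G^*-\Gl\le\Ent(\Gl,T)$. The other inequalities follow from $\Gl\le G\le G^*$ and $G\log(1+T/G)\le T$.

\subsection{An economy that attains the bound}

We turn to part (ii). Let $\Omega=\{0,1\}$, with both states of positive probability, and write claims as $Y=(Y_0,Y_1)$. The principal looks only at the stress scenario $1$. Thus $\varrho(Y)=-Y_1$ and $\Gamma(A)=A_1$. Put
\[
 m:=g+T,\qquad e_0:=T/m,\qquad z_0:=m\log(1-e_0)<0,
\]
and define a non-decreasing Lipschitz function $\psi:\re\to[0,1)$ by
\[
 \psi(z):=\begin{cases}
 0,&z\le z_0,\\[2pt]
 1-(1-e_0)e^{-z/m},&z_0\le z\le0,\\[2pt]
 e_0e^{z/T}\big/\big(1-e_0+e_0e^{z/T}\big),&z\ge0.
 \end{cases}
\]
On $(z_0,0)$ we have $m\psi'=1-\psi$ and $\psi\le e_0$. On $(0,\infty)$ we have $T\psi'=\psi(1-\psi)$ and $\psi\ge e_0$. Therefore, almost everywhere,
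\begin{equation}\label{psi}
 T\psi'\ge\psi(1-\psi)\qquad\text{and}\qquad1-\psi-m\psi'\le\one_{(-\infty,z_0)}.
\end{equation}
Let $\theta\ge0$ be exponentially distributed with mean $m$, and let
\[
 U(\theta,Y):=Y_0-C_\theta(Y_0-Y_1),\qquad C_\theta(y):=\int_{-\theta}^{y-\theta}\psi(z)\,dz.
\]
These utilities are monetary, concave and non-decreasing. They describe agents with common preferences and a hidden endowment $\theta$ in state $1$.

\medskip\noindent\emph{Risk tolerance.} With $x_i=e^{-Y_i/T}$ we have $e^{-U(\theta,Y)/T}=x_0\,k(x_1/x_0)$, where $k(r)=\exp(C_\theta(T\log r)/T)$. The function $k'$ is locally Lipschitz, and by (\ref{psi}),
\[
 k''(r)=\frac{k(r)}{r^2}\,\big(T\psi'-\psi(1-\psi)\big)(T\log r-\theta)\ge0\quad\text{a.e.}
\]
So $k$ is convex, and $x_0\,k(x_1/x_0)$ is convex in $(x_0,x_1)$. Hence every type has risk tolerance at most $T$.

\medskip\noindent\emph{Observable types.} The catalogue $X(\theta)=(C_\theta(n),C_\theta(n)-n)$ is \textbf{IR}, and it earns $\int_{-\theta}^{n-\theta}(1-\psi)\,dz$ from type $\theta$. Let $n\to\infty$ and use Fubini's theorem:
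\begin{align}
 G^*&\ge\int_\re(1-\psi(z))\min\{1,e^{z/m}\}\,dz\nonumber\\
 &=me^{z_0/m}+(1-e_0)|z_0|+T\log\frac1{e_0}\ =\ g+\Ent(g,T).\label{first}
\end{align}

\medskip\noindent\emph{Hidden types.} Let $X$ be \textbf{IC} and \textbf{IR}. Put $y(\theta):=X_0(\theta)-X_1(\theta)$ and
\[
 \bar v(\theta):=\sup\Big(\{0\}\cup\{U(\theta,X(\theta'))\mid y(\theta')\ge0\}\Big).
\]
Then $\bar v(\theta)\le U(\theta,X(\theta))$, with equality if $y(\theta)\ge0$. For $y\ge0$ we have $-\partial_\theta C_\theta(y)=\psi(y-\theta)-\psi(-\theta)\in[0,1]$. So $\bar v$ is non-decreasing and Lipschitz. Writing $y^+$ for the positive part of $y(\theta)$, we have
\[
 \bar v'(\theta)\ge\psi(y^+-\theta)-\psi(-\theta)\quad\text{a.e.}
\]
Indeed, the right side vanishes if $y(\theta)<0$. Otherwise $U(\cdot,X(\theta))$ touches $\bar v$ from below at $\theta$. The principal's earnings from type $\theta$ are
\[
 -X_1(\theta)=y(\theta)-C_\theta(y(\theta))-U(\theta,X(\theta))\le\int_{-\theta}^{y^+-\theta}(1-\psi)\,dz-\bar v(\theta).
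\]
For the exponential distribution, $\int\bar v\,d\mu=\bar v(0)+m\int\bar v'\,d\mu$. By (\ref{psi}), the gain is therefore at most
\[
 \int\!\!\int_{-\theta}^{y^+-\theta}(1-\psi-m\psi')\,dz\,d\mu(\theta)\le\int(\theta+z_0)^+d\mu(\theta)=me^{z_0/m}=g.
\]
Thus $\Gl\le G\le g$. On the other hand, (\ref{first}) and part (i) give $g+\Ent(g,T)\le G^*\le\Gl+\Ent(\Gl,T)$. All these inequalities must be equalities. This completes the proof of Theorem \ref{main}.

\begin{rem}
The bound cannot be improved for law invariant coherent risk measures either. Take $W=-K\one_{\{1\}}$ and Average Value at Risk at level $\Prob(\{1\})$. Then $\Gamma(A)\le A_1$, with equality when $A_1-A_0\le K$. So $G\le g$, while $G^*\to g+\Ent(g,T)$ as $K\to\infty$.
\end{rem}

\section{More General Preferences}\label{general}

Theorem \ref{main} assumes that utilities are monetary and that risk tolerance is bounded. We now relax each assumption in turn.

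\subsection{Expected utility agents}

Outside the exponential case, the premium changes an expected utility agent's attitude to risk. If his risk tolerance varies by a bounded factor, this wealth effect adds only a constant to the bound.

\begin{thm}\label{eu}
Let $U(\theta,Y)=\E_{P_\theta}[u_\theta(\xi_\theta+Y)-u_\theta(\xi_\theta)]$, with $P_\theta\ll\Prob$, $\xi_\theta\in L^\infty$, $u_\theta\in C^2(\re)$ and $u_\theta'>0$. Suppose that for some $\kappa\ge1$,
\[
 \frac1{\tau(\theta)}\le-\frac{u_\theta''}{u_\theta'}\le\frac\kappa{\tau(\theta)}\quad\text{for all }\theta,\qquad T:=\int\tau\,d\mu<\infty.
\]
Then $G^*\le\Gl+T+T\log(1+\kappa\Gl/T)$.
\end{thm}
\begin{Proof}
We may assume $\Gl<\infty$. Fix a type and drop it from the notation. For $c\ge0$ the ratio $u'(x+c)/u'(x)$ lies in $[e^{-\kappa c/\tau},e^{-c/\tau}]$. Hence $\phi(x):=\int_x^\infty u'=u(\infty)-u(x)$ is finite, and $\phi(x+c)/\phi(x)$ lies in the same interval.

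Let $X^*$ be as in Lemma \ref{finite}. Let $X=c-L$ be the agent's claim in Lemma \ref{fixed}, with premium $c=\eps\E_R[L]$. Since $X^*$ is \textbf{IR} and $X\le c$,
\[
 \E_P[\phi(\xi+X^*+\kappa c)]\le e^{-\kappa c/\tau}\E_P[\phi(\xi)]\le\E_P[\phi(\xi+c)]\le\E_P[\phi(\xi+X)].
\]
So Proposition \ref{compare} applies with $w=\kappa c$. By (\ref{rev}), $\int w\,d\mu\le\kappa\eps\Gl/(1-\eps)$. As before, we obtain
\[
 G^*\le\Gl+\frac{\kappa\eps}{1-\eps}\Gl+T\log\frac1\eps.
\]
Take $\eps=T/(T+\kappa\Gl)$, or let $\eps\uparrow1$ if $\Gl=0$.
\end{Proof}

\subsection{Indifference values}

Let $u:\re\to\re$ be concave, differentiable and strictly increasing, with $u(0)=0$. By a \emph{$u$-economy} we mean an economy in which every agent ranks claims by an indifference value
\begin{equation}\label{indiff}
 V(Y)=\sup\Big\{c\;\Big|\;\E_P\Big[u\Big(\frac{\xi+Y-c}{s}\Big)\Big]\ge\E_P\Big[u\Big(\frac\xi s\Big)\Big]\Big\}.
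\end{equation}
His type consists of the belief $P\ll\Prob$, an endowment with $\|\xi\|\le1$, and a scale $s\in[1,2]$. These utilities are monetary and concave; up to sign they are the shortfall risk measures of \cite{FS}. Their risk tolerance need not be bounded.

\begin{thm}\label{dich}
\begin{enumerate}
\item[(i)] Let $u$ be bounded above. For every $\eta\in(0,1)$ there is a constant $C$, depending only on $u$ and $\eta$, such that $\Gl\ge(1-\eta)^2G^*-C/\eta$ in every $u$-economy.
\item[(ii)] Let $u$ be unbounded above, with $u'(x)\to0$ as $x\to\infty$. Then there are $u$-economies with finite and arbitrarily large $G^*$ in which $G\le\frac{23}{24}G^*$.
\end{enumerate}
Hence, if $u'(\infty)=0$, then $G/G^*\to1$ as $G^*\to\infty$, uniformly over $u$-economies with finite $G^*$, if and only if $u$ is bounded above.
\end{thm}
\begin{Proof}
(i) The function $\phi:=u(\infty)-u$ is positive and convex, and it decreases to zero. Choose $C>0$ such that $\phi((x+C)/s)\le\eta\,\phi(x/s)$ for $|x|\le1$ and $s\in[1,2]$. For any claim $Y$, with negative part $Y^-$,
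\[
 \phi\Big(\frac{\xi+C-(1-\eta)Y^-}{s}\Big)\le(1-\eta)\,\phi\Big(\frac{\xi+Y}{s}\Big)+\eta\,\phi\Big(\frac\xi s\Big).
\]
This follows from the choice of $C$ on $\{Y\ge0\}$, and from monotonicity and convexity on $\{Y<0\}$. Taking expectations, we see that $V(Y)\ge0$ implies $V(-(1-\eta)Y^-)\ge-C$.

Assume $\Gl<\infty$, let $X^*$ be as in Lemma \ref{finite}, and put $L':=\min\{(1-\eta)(X^*)^-,M\}$. By Lemma \ref{rent},
\[
 \eta\,\Gamma\Big(\int L'd\mu\Big)-C\le\Psi(\eta)\le\frac{\eta}{1-\eta}\Gl.
\]
As $M\to\infty$, the value $\Gamma(\int L'd\mu)$ tends to $\Gamma((1-\eta)\int(X^*)^-d\mu)$. By concavity and monotonicity this is at least $(1-\eta)\Gamma(-\int X^*d\mu)$. Taking the supremum over $X^*$ proves (i).

(ii) Take two states, $P=(\frac12,\frac12)$, $\xi=0$, and two equally likely types $s=1,2$. Then $U(s,Y)=sU(1,Y/s)$. For $p\in[0,1]$ write $\E_p[Y]=(1-p)Y_0+pY_1$ and
\[
 \alpha(p):=\sup\{\E_p[-Y]\mid u(Y_0)+u(Y_1)\ge0\}.
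\]
The function $\alpha$ is convex and non-negative. By (\ref{dual}) in the appendix,
\begin{equation}\label{rep}
 U(s,Y)=\min_{p\in[0,1]}\{\E_p[Y]+s\alpha(p)\}.
\end{equation}
The constraint defining $\alpha$ implies $-Y_1\le u(Y_0)/u'(0)\le Y_0$. Since $u'(\infty)=0$, it follows that $\alpha$ is finite on $[\frac12,1)$, with $\alpha(\frac12)=0$. Since $u$ is unbounded, every $Y_1$ satisfies the constraint for some $Y_0$, so $\alpha(p)\to\infty=\alpha(1)$ as $p\uparrow1$. Thus there are points $\frac12<q_1<q_2<\dots<1$ with $\alpha(q_k)=2^k$.

Fix $k\ge2$, let $q=q_{k+1}$ and $\varrho(Y)=-\E_q[Y]$. Then $G^*=\frac32\alpha(q)$. Suppose that $G>\frac{23}{24}G^*$. Then some \textbf{IC} and \textbf{IR} catalogue satisfies $d_1+d_2\le\alpha(q)/8=2^{k-2}$, where
\[
 d_s:=\E_q[X(s)]+s\alpha(q)\ge U(s,X(s))\ge0.
\]
The affine function $\ell(p):=\E_p[-X(1)]$ lies below $\alpha$, and $(\alpha-\ell)(q)=d_1\le2^{k-2}$. By (\ref{rep}) and incentive compatibility there is a $p$ with
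\[
 \alpha(p)+(\alpha-\ell)(p)=U(2,X(1))\le d_2\le2^{k-2}.
\]
Both terms on the left are non-negative. Hence $p<q_{k-1}$, and by convexity $0\le\alpha-\ell\le2^{k-2}$ on $[p,q]$. It follows that
\[
 \ell(q_{k+1})-\ell(q_k)\ge3\cdot2^{k-2}\ge\ell(q_k)-\ell(q_{k-1}).
\]
So $\ell$ has positive slope and $q_{k+1}-q_k\ge q_k-q_{k-1}$. This cannot hold for all large $k$, because the increments are positive and summable. Therefore $G\le\frac{23}{24}G^*$ for infinitely many $k$.
\end{Proof}

\section{Examples}\label{examples}

We return to the information structure of \cite{HM}, where only risk aversion is hidden. For exponential agents we find the cost of adverse selection up to a vanishing error. The logarithm of Theorem \ref{main} appears here for every continuous positive type density. We then compare with mean-variance agents.

\subsection{Exponential agents and a single benchmark claim}

Let $U(\theta,Y)=-\theta\log\E[e^{-Y/\theta}]$. The risk tolerance $\theta$ has a continuous positive density $f$ on $[a,b]$, where $0<a<b$. Put $\bar F(\theta)=\int_\theta^bf$ and $T=\int\theta\,d\mu$. We keep the population fixed and consider a sequence of principals $\Gamma_n$, with gains $G_n^*$ and $G_n$. We assume there are probability measures $Q_n$, with densities $Z_n$, and numbers $h_n\to\infty$ such that:
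\begin{itemize}
\item[(A)] $\log Z_n\in L^\infty$, and $Q_n$ is a supergradient of $\Gamma_n$ at $T\log Z_n$.
\item[(B)] The variables $(\log Z_n)/h_n$ are bounded above by a common constant, and $Q_n(|\log Z_n-h_n|>\eta h_n)\log h_n\to0$ for every $\eta>0$.
\end{itemize}
Condition (A) says that $Q_n$ is the pricing measure under complete information.

\begin{example}[A rare catastrophe]\label{cat}
Let $W=-K\one_B$ with $\Prob(B)=\lambda\to0$ and $K\ge2T\log(1/\lambda)$. Let $\varrho$ be Average Value at Risk at level $\lambda$. Take $Z$ proportional to $e^{-W/T}$. Then $W+T\log Z$ is constant and $Z\le1/\lambda$, which gives (A). Since $Q(B^c)\le\lambda$ and $Z=Q(B)/\lambda$ on $B$, condition (B) holds with $h=\log(1/\lambda)$.
\end{example}

\begin{example}[A pool of risks]\label{pool}
Let $W_n$ be a sum of $n$ independent copies of a bounded, non-constant random variable. Let $\varrho(Y)=\gamma\log\E[e^{-Y/\gamma}]$ with $\gamma>0$. Then (A) holds with $Z_n$ proportional to $e^{-W_n/(\gamma+T)}$. By Chebyshev's inequality, (B) holds with $h_n=n\E_{Q_1}[\log Z_1]$.
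\end{example}

\begin{thm}\label{exact}
Under (A) and (B),
\[
 G_n^*-G_n=T\log h_n+T-D+o(1),\qquad D:=\int_a^b\theta f(\theta)\log\frac{\theta f(\theta)}{\bar F(\theta)}\,d\theta.
\]
Up to an error $o(1)$, it is optimal to buy type-dependent multiples of a single claim $(\log Z_n-k_n)^+$.
\end{thm}
\begin{Proof}
We drop the index $n$ and write $H(\cdot|\cdot)$ for relative entropy. Given a catalogue $X$, let $v(\theta)=U(\theta,X(\theta))$, and let $Q_\theta$ have the density $e^{-(X(\theta)-v(\theta))/\theta}$. Then $\E_Q[X(\theta)+\theta\log Z]=v(\theta)+\theta H(Q|Q_\theta)$. By (A),
\begin{equation}\label{gap}
 \Gamma(T\log Z)-\Gamma\Big(-\int X\,d\mu\Big)\ge\int\big(v(\theta)+\theta H(Q|Q_\theta)\big)\,d\mu(\theta).
\end{equation}
The catalogue $-\theta\log Z$ is \textbf{IR}, so $G^*=\Gamma(T\log Z)$. We shall also use that $\partial_\theta U(\theta,Y)$ is the relative entropy, with respect to $\Prob$, of the measure with density proportional to $e^{-Y/\theta}$.

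\medskip\noindent\emph{Lower bound.} Let $X$ be \textbf{IC} and \textbf{IR}. Then $v=\sup_{\theta'}U(\cdot,X(\theta'))$ is non-negative and non-decreasing, and $v'(\theta)=H(Q_\theta|\Prob)$ almost everywhere. Hence $\int v\,d\mu\ge\int\bar Fv'\,d\theta$, and the right side of (\ref{gap}) is at least
\begin{equation}\label{two}
 \int_a^b\big(\bar F\,H(Q_\theta|\Prob)+\theta f\,H(Q|Q_\theta)\big)\,d\theta.
\end{equation}
Fix $\eta\in(0,\frac12)$. Let $B=\{\log Z\ge(1-\eta)h\}$, $\beta=Q(B)$ and $x=Q_\theta(B)$. Then $\Prob(B)\le e^{-(1-\eta)h}$. The inequality $H(Q_\theta|\Prob)\ge\E_{Q_\theta}[Y]-\log\E[e^Y]$, with $Y=(1-2\eta)h\one_B$, gives
\[
 H(Q_\theta|\Prob)\ge(1-2\eta)hx-e^{-\eta h}.
\]
Restricting both measures to $\{B,B^c\}$ gives
\[
 H(Q|Q_\theta)\ge-\beta\log x-\Ent(\beta,1-\beta).
\]
For positive $c_1,c_2$ we have $c_1x-c_2\log x\ge c_2(1+\log(c_1/c_2))$. So (\ref{two}) is at least
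\[
 \beta\int_a^b\theta f\,\Big(1+\log\frac{(1-2\eta)h\bar F}{\beta\theta f}\Big)\,d\theta-o(1),
\]
where the error does not depend on $X$. By (B), $(1-\beta)\log h\to0$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\liminf(G^*-G-T\log h)\ge T-D$.

\medskip\noindent\emph{Upper bound.} Fix a positive function $w\in C^1[a,b]$. Define
\[
 \bar w:=\frac1T\int\theta\log w\,d\mu,\qquad j(\theta):=\log w(\theta)-\bar w,\qquad k:=\log h-\bar w,
\]
\[
 L:=(\log Z-k)^+,\qquad y(\theta):=\theta\big(1+j(\theta)/h\big).
\]
Then $\int y\,d\mu=T$. For large $n$, we have $k\ge0$ and the function $y$ is positive and increasing. Let $I(r)$ be the relative entropy, with respect to $\Prob$, of the measure with density proportional to $e^{rL}$. It is non-decreasing in $r\ge0$, since $I'(r)$ is $r$ times a variance. Put
\[
 v(\theta):=\int_a^\theta I\Big(\frac{y(t)}t\Big)dt,\qquad c(\theta):=v(\theta)+\theta\log\E\big[e^{y(\theta)L/\theta}\big],
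\]
and $X(\theta):=c(\theta)-y(\theta)L$. Then $U(\theta,X(\theta))=v(\theta)\ge0$, and
\[
 U(\theta,X(\theta'))=v(\theta')+\int_{\theta'}^\theta I\Big(\frac{y(\theta')}t\Big)dt\le v(\theta).
\]
So $X$ is \textbf{IR} and \textbf{IC}.

By (B), $L/h$ is uniformly bounded and tends to $1$ in $Q$-probability. On $\{L>0\}$ we have $e^L=e^{-k}Z$. With $r=1+j(\theta)/h$ we therefore get, uniformly in $\theta$,
\begin{align*}
 1\le\E[e^{rL}]&\le1+e^{-k}\E_Q\big[e^{j(\theta)L/h}\big]=1+o(1),\\
 I(r)\le r\E[Le^{rL}]&=re^{\bar w}\,\E_Q\big[(L/h)e^{j(\theta)L/h}\big]=w(\theta)+o(1).
\end{align*}
Thus $\int c\,d\mu\le\int\bar Fw\,d\theta+o(1)$. Moreover $-\int X\,d\mu\ge T\log Z-Tk-\int c\,d\mu$. By monotonicity and cash additivity of $\Gamma$, the gain of $X$ falls short of $G^*$ by at most
\[
 T\log h+\int_a^b\big(\bar Fw-\theta f\log w\big)\,d\theta+o(1).
\]
Now take $w=\theta f_i/(\bar F+1/i)$, where the $f_i$ are positive $C^1$ functions that converge uniformly to $f$. By dominated convergence the integral tends to $T-D$ as $i\to\infty$. This proves the expansion. Letting $i$ grow slowly with $n$ proves the last assertion.
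\end{Proof}

\begin{rem}
In Example \ref{pool} the benchmark claim is a multiple of a put option on the pool, and the cost of adverse selection is $T\log n+O(1)$. In Example \ref{cat} we have $G^*=Th+o(1)$, so the cost is $T+T\log(G^*/T)-D+o(1)$. If $f$ is proportional to $\theta^{-2}$ on $[1,b]$, then $\theta f/\bar F=(1-\theta/b)^{-1}$ and $D/T\le\pi^2/(6\log b)$. Hence neither term of the bound $T+T\log(1+G^*/T)$ can be given a smaller coefficient, even for exponential agents.
\end{rem}

\subsection{Mean-variance agents}

For comparison, let $U(\theta,Y)=\E[Y]-\theta\,\mathrm{Var}[Y]$, with risk aversion $\theta$ uniform on $[a,1]$, as in \cite{HM}. Let $\varrho(Y)=-\E[ZY]$ for a bounded, non-constant density $Z$. A claim with standard deviation $\sigma$ that leaves type $\theta$ the rent $v$ earns at most $\sigma\sqrt{\mathrm{Var}[Z]}-\theta\sigma^2-v$. Equality holds for decreasing affine functions of $Z$. Incentive compatibility amounts to $v'=-\sigma^2$ with $\sigma$ non-increasing \cite{HM}, so $\int v\,d\mu=v(1)+\int(\theta-a)\sigma^2d\mu$. Maximizing over $\sigma$ gives
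\[
 G^*=\frac{\mathrm{Var}[Z]}4\int\frac{d\mu}\theta,\qquad G=\frac{\mathrm{Var}[Z]}4\int\frac{d\mu}{2\theta-a}.
\]
The principal loses the same positive fraction of $G^*$ however large it is. Mean-variance preferences, which fall outside our assumptions, are often used in place of exponential utility. For large gains from trade the two models give very different costs of adverse selection.

\section{Conclusions}

We have found the largest possible cost of adverse selection, as a function of the principal's gain and the aggregate risk tolerance, when agents have monetary utilities with bounded risk tolerance. The bound does not depend on the dimension or the distribution of types, on the number of states, or on the principal's convex risk measure. Linear premiums already achieve the best possible guarantee. When the gains from trade are large relative to the agents' risk tolerance, the complete information theory of optimal derivative design therefore predicts the principal's risk reduction up to a logarithmic term.

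The results concern a single principal and a population whose distribution she knows. They rely on the agents being unable to resell their claims. It remains open how the bound changes with a secondary market, or with several issuers as in \cite{HM2}.

\appendix
\section{Risk measures and risk tolerance}

A convex risk measure is a convex, non-increasing map $\varrho$ with $\varrho(Y+c)=\varrho(Y)-c$ for $c\in\re$. It is coherent if it is also positively homogeneous. Average Value at Risk at level $\lambda$ is $\sup\{-\E_Q[Y]\mid dQ/d\Prob\le1/\lambda\}$. See \cite{FS} for the general theory.

Let $V:\re^d\to\re$ be concave, non-decreasing and cash additive. At every point $Y$ it has a supergradient, that is, a vector $R$ with $V(Y')\le V(Y)+R\cdot(Y'-Y)$ for all $Y'$. Monotonicity gives $R\ge0$, and cash additivity gives $\sum_iR_i=1$. For a probability vector $R$ put
\[
 \alpha(R):=\sup_{Y'}\{V(Y')-\E_R[Y']\}=\sup\{\E_R[-Y']\mid V(Y')\ge0\}.
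\]
Then
\begin{equation}\label{dual}
 V(Y)=\min_R\{\E_R[Y]+\alpha(R)\},
\end{equation}
and the minimum is attained at the supergradients.

Finally we verify the examples that follow Definition \ref{tol}. Write $X\oplus Y$ for the claim in that definition. Note that $(\xi+X)\oplus(\xi+Y)=\xi+(X\oplus Y)$ for every $\xi$. Suppose that $u'>0$ and $-u''/u'\ge1/\tau$. The function $x\mapsto u(-\tau\log x)$ has second derivative $\tau(\tau u''+u')/x^2\le0$. Therefore
\[
 u\big(\xi+(X\oplus Y)\big)\ge(1-\delta)\,u(\xi+X)+\delta\,u(\xi+Y).
\]
Taking expectations shows that $\E_P[u(\xi+\cdot)]$ has risk tolerance at most $\tau$. So does any increasing transform of it, which covers the exponential example. Applying the inequality to $X-c$ and $Y-c$, where $c$ is the smaller of their indifference values, gives the same property for the indifference value. An infimum of utilities with risk tolerance at most $\tau$ inherits the property directly from the definition.

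\begin{thebibliography}{99}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.
\bibitem{Arm} M. Armstrong, Price discrimination by a many-product firm, \emph{Rev. Econ. Stud.} 66 (1999).
\bibitem{BBM} M.-F. Balcan, A. Blum and Y. Mansour, Item pricing for revenue maximization, \emph{Proc. ACM Conference on Electronic Commerce}, 2008.
\bibitem{BEK} P. Barrieu and N. El Karoui, Inf-convolution of risk measures and optimal risk transfer, \emph{Finance Stoch.} 9 (2005).
\bibitem{CET} G. Carlier, I. Ekeland and N. Touzi, Optimal derivatives design for mean-variance agents under adverse selection, \emph{Math. Financ. Econ.} 1 (2007).
\bibitem{CM} J. Cr\'emer and R.~P. McLean, Full extraction of the surplus in Bayesian and dominant strategy auctions, \emph{Econometrica} 56 (1988).
\bibitem{FS} H. F\"ollmer and A. Schied, \emph{Stochastic Finance}, 4th ed., de Gruyter, 2016.
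\bibitem{GMSZ} A. Gershkov, B. Moldovanu, P. Strack and M. Zhang, Optimal security design for risk-averse investors, \emph{Amer. Econ. Rev.} 115 (2025).
\bibitem{GLS} M. Ghossoub, B. Li and B. Shi, Optimal insurance in a monopoly: dual utilities with hidden risk attitudes, arXiv:2504.01095.
\bibitem{HL} X. Han and B. Li, Optimal insurance menu design under the expected-value premium principle, arXiv:2604.15881.
\bibitem{HN} S. Hart and N. Nisan, Selling multiple correlated goods: revenue maximization and menu-size complexity, \emph{J. Econ. Theory} 183 (2019).
\bibitem{HM} U. Horst and S. Moreno-Bromberg, Risk minimization and optimal derivative design in a principal agent game, \emph{Math. Financ. Econ.} 2 (2008); arXiv:0710.5512.
\bibitem{HM2} U. Horst and S. Moreno-Bromberg, Efficiency and equilibria in games of optimal derivative design, arXiv:1107.0839.
\bibitem{LM} M. Landsberger and I. Meilijson, Monopoly insurance under adverse selection when agents differ in risk aversion, \emph{J. Econ. Theory} 63 (1994).
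\bibitem{MP} K. Madar\'asz and A. Prat, Sellers with misspecified models, \emph{Rev. Econ. Stud.} 84 (2017).
\bibitem{Mat} S.~A. Matthews, Selling to risk averse buyers with unobservable tastes, \emph{J. Econ. Theory} 30 (1983).
\bibitem{MR} R.~P. McAfee and P.~J. Reny, Correlated information and mechanism design, \emph{Econometrica} 60 (1992).
\bibitem{RFWM} M.~D. Reid, R.~M. Frongillo, R.~C. Williamson and N. Mehta, Generalized mixability via entropic duality, arXiv:1406.6130.
\bibitem{RC} J.-C. Rochet and P. Chon\'e, Ironing, sweeping, and multidimensional screening, \emph{Econometrica} 66 (1998).
\bibitem{Tam} O. Tamuz, A lower bound on seller revenue in single buyer monopoly auctions, arXiv:1204.5551.
\bibitem{Vovk} V. Vovk, A game of prediction with expert advice, \emph{J. Comput. System Sci.} 56 (1998).
\end{thebibliography}

\end{document}
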